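\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cut}{\operatorname{cut}}

\title{Double-Sided Myopic Algorithms with All-Subsets Queries Beat $\frac12$ in Random Order for Unconstrained Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Borodin introduced double-sided myopic algorithms as a model of the double greedy algorithm. They asked whether the $\frac12$ barrier for unconstrained submodular maximization holds for randomized myopic algorithms when no complexity constraints are imposed. We show that the answer depends on the order of the items. With all-subsets queries and a uniformly random order, one pass of irrevocable decisions achieves expected ratio $\frac12+c$ for every non-negative submodular function. Here $c>0$ is a very small absolute constant, which we do not compute. The algorithm makes exponentially many queries, as it must. For Max-Cut and Max-Di-Cut, a variant beats $\frac12$ in polynomial time. In contrast, $\frac12$ is optimal for randomized algorithms in adversarial order, and for randomized fixed priority algorithms when the adversary breaks ties.
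\end{abstract}

\section{Introduction}

Maximizing a non-negative submodular function without constraints is a common generalization of Max-Cut, Max-Di-Cut and several facility location problems. The randomized double greedy algorithm of Buchbinder \emph{et al.} \cite{BFNS} achieves ratio $\frac12$ in a single sweep over the items. Feige \emph{et al.} \cite{FMV} showed that any better constant requires exponentially many value queries.

Huang and Borodin \cite{HB} isolated the structure of this sweep in their model of \emph{double-sided myopic algorithms}. Such an algorithm decides irrevocably on one item at a time, and evaluates the objective only on sets of items already seen and on their complements. They proved bounds below $\frac12$ for several classes of deterministic algorithms. Their strongest query type allows \emph{all} subsets of the seen items, so the bound of \cite{FMV} does not apply to it. Their paper ends with the problem of proving a $\frac12$ inapproximation for randomized myopic algorithms without complexity constraints. They point out that randomness may enter the decisions, the ordering, or both.

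The question is whether short-sightedness is by itself a reason for the ratio $\frac12$. We show that it is when the adversary controls the order, and that it is not when the order is random.

\subsection{Related Work}

For deterministic algorithms with all-subsets queries, Huang and Borodin give inapproximations of $0.385$ in the online case and $0.450$ for fixed priority. The former rests on the Max-Di-Cut bound of Bar-Noy and Lampis \cite{BL}. With a weaker query type they obtain $0.432$ for adaptive priority. Buchbinder and Feldman \cite{BF} later derandomized double greedy by maintaining many solutions. To our knowledge, $\frac12$ was the best constant ratio known for any myopic algorithm, even for Max-Cut.

Several results suggest that a random order should not help. Costello \emph{et al.} \cite{CST} showed that the greedy algorithm for Max-Cut still has ratio $\frac12$ in random order. Abdi \emph{et al.} \cite{ABHKM} recently considered the one-sided version of our model, in which complements cannot be queried. There no algorithm exceeds $0.4971$ in random order, even with unlimited queries. A random order does beat $\frac12$ for online submodular welfare \cite{KMZ}, but the objective in that problem is monotone and $\frac12$ is not its query barrier. For adversarial order, Lalani \cite{Lal} proves a tight bound of $\frac12$ for a red/blue version of Max-Cut in a richer input model. Our Theorem~\ref{thm:adv} is a result of the same kind.

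Our proof borrows three ideas. Solving a sample and extending its solution greedily is familiar from dense Max-Cut \cite{GGR,MS}. Li \emph{et al.} \cite{LLV} applied Cauchy--Schwarz to the slack in the double greedy analysis, and deduced that a random set is nearly a $\frac12$-approximation on nearly tight instances. Lemma~\ref{lem:dg} uses the same device. Finally, Rudelson and Vershynin \cite{RV} used symmetrization and contraction to bound cut norms of random submatrices, and Lemma~\ref{lem:ext} adapts this method.

\subsection{Basic Definitions}

Let $\N$ be a set of $n$ items. A function $f:2^\N\to\mathbb R$ is \emph{submodular} if the marginal
\[
\rho(u|S)=f(S\cup\{u\})-f(S\setminus\{u\})
\]
is non-increasing in $S$ for every $u$. With this definition, $\rho(u|S)$ does not depend on whether $u\in S$. For $A$ disjoint from $S$ let $\rho(A|S)=f(S\cup A)-f(S)$. Submodularity gives
\begin{equation}\label{eq:sandwich}
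\sum_{u\in A}\rho(u|S\cup A)\le\rho(A|S)\le\sum_{u\in A}\rho(u|S).
\end{equation}
The problem is to maximize a non-negative submodular $f$ over all subsets of $\N$. We write $\bar f(S)=f(\N\setminus S)$, and $x(A)=\sum_{u\in A}x_u$ for a vector $x$. We use two known facts.

\begin{fact}[\cite{FMV}]\label{fact:fmv}
Let $h$ be submodular on $D$, let $C\subseteq D$, and let $D'$ be a uniformly random subset of $D$. Then $4\,\E h(D')\ge h(\emptyset)+h(C)+h(D\setminus C)+h(D)$.
\end{fact}

\begin{fact}[Contraction; \cite{LT}, {\cite[Lemma 26.9]{SB}}]\label{fact:con}
Let $\mathcal Z\subset\mathbb R^m$ be finite, let $\zeta:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Then
$\E\max_{z\in\mathcal Z}\sum_v\sigma_v\zeta(z_v)\le\E\max_{z\in\mathcal Z}\sum_v\sigma_vz_v$.
\end{fact}

\subsection{Our Contribution}

Following \cite{HB}, we call the all-subsets query model \emph{Q-Type 3}. Section~\ref{sec:model} defines it, together with the ordering models. Our main result is the following.

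\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a randomized Q-Type 3 double-sided myopic algorithm that, in uniformly random order, has expected value at least $(\frac12+c)\max_Sf(S)$ for every non-negative submodular $f$.
\end{theorem}

The algorithm makes $O(n)$ queries apart from one exhaustive search over a random seventh of the items. For cut functions this search can be replaced by semidefinite programming.

\begin{theorem}\label{thm:cut}
For Max-Di-Cut with non-negative weights, and hence for Max-Cut, a polynomial time randomized Q-Type 3 algorithm achieves expected ratio $\frac12+c'$ in uniformly random order, for an absolute constant $c'>0$.
\end{theorem}

We do not compute $c$ or $c'$, and the values implicit in our proofs are very small. The next theorem shows that the random order cannot be replaced by an adversarial one. It gives the inapproximation sought in \cite{HB} for the online and fixed priority classes.

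\begin{theorem}\label{thm:adv}
Let $\epsilon>0$. No randomized online Q-Type 3 algorithm achieves ratio $\frac12+\epsilon$ against an oblivious adversary, even for weighted Max-Cut on bipartite graphs. For non-negative submodular functions, the same holds for randomized fixed priority algorithms when the adversary breaks ties.
\end{theorem}

\section{The Randomized Double-Sided Myopic Framework}\label{sec:model}

\subsection{Queries and Orderings}

The algorithm knows $n$ and receives the items one at a time. Under Q-Type 3 it knows all marginals of $f$ and $\bar f$ that involve only the items seen so far, including the current one. It must accept or reject the current item before seeing the next, and its output is the set of accepted items. Its decisions may be randomized. We consider three ways of choosing the order.
\begin{itemize}
\item \textbf{Online.} The adversary fixes $f$ and the order in advance.
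\item \textbf{Fixed priority.} The algorithm chooses, possibly at random, a priority function of an item's marginals in $f$ and $\bar f$ at the empty set. Ties follow an order fixed in advance by the adversary.
\item \textbf{Random order.} The adversary fixes $f$, and the order is a uniformly random permutation. Unlike a priority function, this ordering step also shuffles items with identical marginals.
\end{itemize}

\subsection{Revisiting the Randomized Double Greedy Algorithm}

Let $X$ be the accepted set and $W$ the undecided set. For $u\in W$ put
\[
a_u=\rho(u|X),\qquad b_u=-\rho(u|X\cup W).
\]
Then $a_u+b_u\ge0$, and $b_u$ is the marginal of $\bar f$ at the rejected set. \textsc{DoubleGreedy} \cite{BFNS} accepts the current item $u$ with probability $p_u=a_u^+/\mu_u$, where $\mu_u=a_u^++b_u^+$. If $\mu_u=0$, then $a_u=b_u=0$ and we take $p_u=\frac12$.

For the analysis, scale $f$ to have maximum $1$. Fix an optimal set $L$, let $R=\N\setminus L$, and define
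\[
\Phi(X,W)=\tfrac14\big[f(X)+f(X\cup W)+2f(X\cup(W\cap L))\big].
\]
Thus $\Phi(\emptyset,\N)\ge\frac12$ and $\Phi(X,\emptyset)=f(X)$.

\begin{lemma}\label{lem:dg}
Run \textsc{DoubleGreedy} from a state $(X_0,W_0)$, where the state and the instance may be random. No step decreases $\Phi$ in conditional expectation, and the expected final value is at least
\[
\E\,\Phi(X_0,W_0)+\frac1{64}\Big(\E\sum_{u\in W_0}|a_u-b_u|\Big)^2,
\]
where $a_u$ and $b_u$ are evaluated when $u$ arrives.
\end{lemma}

\begin{proof}
Consider one step and omit the subscript $u$. The marginal of $u$ at $X\cup(W\cap L)$ lies in $[-b,a]$. This set changes only if $u\in R$ is accepted or $u\in L$ is rejected. So the expected increase of $4\Phi$ is at least
\[
pa+(1-p)b-2\max\{pb,(1-p)a\}.
\]
This equals $(a-b)^2/\mu$ if $a,b>0$. Otherwise it equals $\mu$, and $|a-b|\le2\mu$. Hence $\Phi$ gains at least $(a-b)^2/(16\mu)$ in expectation, with $0/0=0$.

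The expected increase of $f(X)+f(X\cup W)$ is $pa+(1-p)b\ge\mu/2$. Since $f(X)+f(X\cup W)$ stays in $[0,2]$, we have $\E\sum_u\mu_u\le4$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{A $\frac12$ Inapproximation for the Online and Fixed Priority Cases}

The adversary first reveals many separate bipartite graphs, and later joins them with random relative orientations.

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Take a complete $r$-ary tree with $k$ levels. Let $\pi(y)$ be the probability that a uniformly random root-to-leaf path contains the node $y$. Each node $x$ has two vertices $x^{+1},x^{-1}$ and an independent uniform sign $s_x$. Whenever $x$ is a proper ancestor of $y$ and $is_x\ne js_y$, join $x^i$ to $y^j$ by an edge of weight $\pi(y)$.

The graph is bipartite with total weight $k(k-1)$. The vertices of $x$ have weighted degree $(k-1)\pi(x)$, whatever the signs. Reveal the vertices in a fixed order, level by level from the leaves. All Q-Type 3 answers are determined by the degrees and the graph induced on the revealed vertices. By averaging, it suffices to bound the expected cut of a deterministic algorithm.

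Let $\chi(v)\in\{\pm1\}$ be its decision on $v$, and put
\[
\alpha_x=\tfrac12\big(\chi(x^{+1})+\chi(x^{-1})\big),\qquad
\beta_x=\tfrac12s_x\big(\chi(x^{+1})-\chi(x^{-1})\big).
\]
Of the two edges between $x$ and $y$, exactly $1-\alpha_x\alpha_y+\beta_x\beta_y$ are cut. On any root-to-leaf path, the sum of $1-\alpha_x\alpha_y$ over pairs is at most $\binom k2+\frac k2=k^2/2$, because $(\sum\alpha_x)^2\ge0$. So the cut has weight at most
\[
\frac{k^2}2+\sum_x\pi(x)\,\Big|\frac1r\sum_{z\text{ child of }x}D_z\Big|,
\qquad\text{where } D_z=\sum_{y\text{ in the subtree of }z}\frac{\pi(y)}{\pi(z)}\beta_y .
\]
Negating all signs in the subtree of $z$ preserves the graph induced on the level of $z$ and the levels below it. It therefore preserves all decisions there, negates $D_z$, and preserves $D_{z'}$ for every sibling $z'$. Hence $\E D_zD_{z'}=0$. Since $|D_z|\le k$ and $\sum_x\pi(x)=k$, the expected cut is at most $k^2/2+k^2/\sqrt r$. Taking $k$ and $r$ large proves the online bound.

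For fixed priority, let $f$ be this cut function and define
\[
f'(S)=\begin{cases}0&\text{if }|S|\in\{0,n\},\\ 2k&\text{if }|S|\in\{1,n-1\},\\ f(S)+2k&\text{otherwise.}\end{cases}
\]
We check that $f'(S\cup\{u\})+f'(S\cup\{v\})\ge f'(S)+f'(S\cup\{u,v\})$ for distinct $u,v\notin S$. If $S=\emptyset$ or $S\cup\{u,v\}=\N$, this follows from $f(\{u,v\})\le2k$. Otherwise it follows from the submodularity of $f$ and $f'\le f+2k$. So $f'$ is submodular. All items tie under every priority function, so the adversary can impose the order above. Queries to $f'$ reveal no more than queries to $f$, and the additive $2k$ is negligible compared with $k(k-1)$.
\end{proof}

\section{A $(\frac12+c)$-Approximation in Random Order}

For intuition, consider the cut function of a large complete bipartite graph with equal sides. \textsc{DoubleGreedy} in random order cuts only about half of its edges. Yet a maximum cut of a sample tells us where every later vertex belongs. We show that this strategy works on every instance on which \textsc{DoubleGreedy} and three of its variants are nearly tight.

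There are two difficulties. First, a general function resembles a cut function only on sets that contain at least as large a share of $L$ as of $R$, and the algorithm does not know $L$. Second, an optimal subset of the sample may overfit. Items can have very different weights, so a union bound over subsets does not rule this out.

\subsection{Five Algorithms}

Draw $n$ independent uniform numbers from $(0,1]$ and give the $i$th smallest to the $i$th arrival. The resulting \emph{times} of the items are independent and uniform. For $i=1,\dots,7$, let the \emph{block} $B_i$ consist of the items with time in $(\frac{i-1}7,\frac i7]$. Put
\[
Z=B_1\cup B_2\cup B_3,\qquad Z'=B_2\cup B_3\cup B_4 .
\]
Once $B_5$ has arrived, choose a \emph{seed} $S^0\subseteq B_5$ maximizing $f(Z'\cup S^0)$, breaking ties using only the order within $B_5$. Let $S^1=B_5\setminus S^0$. For every item $u$ define
\[
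w_u=\rho(u|Z),\qquad \ell_u=\rho(u|Z\cup B_5),\qquad m^i_u=\rho(u|Z\cup S^i)\quad(i=0,1).
\]
Then $\ell_u\le m_u^i\le w_u$. An item $u\in B_6$ gets \emph{label} $0$ if $m_u^0\ge m_u^1$, and label $1$ otherwise. Let $T^i\subseteq B_6$ be the set of items with label $i$. For $u\in T^i$ put
\[
y_u=\rho\big(u\,\big|\,Z\cup\{v\in T^i:v\text{ arrives before }u\}\big).
\]
For $u\in B_6$, all of these numbers are available under Q-Type 3 when $u$ arrives.

Fix a small constant $\epsilon>0$, and let $\theta=\epsilon^{1/8}$ and $\delta=\theta^2$.

\begin{framed}
\noindent\underline{\textsc{Split}}

\noindent Choose $i\in\{0,1\}$ uniformly at random. Accept $Z\cup T^i$ and reject everything else.

\medskip
\noindent\underline{\textsc{Probe}$(x)$}, for a rule giving $x_u\in[\ell_u,w_u]$ when $u\in B_6$ arrives

\noindent Accept $Z$ and reject $B_4\cup B_5$. Mark each $u\in B_6$ independently with probability $\delta$. Reject unmarked items, and accept a marked item with probability $(x_u-\ell_u)/(w_u-\ell_u)$, where $0/0=0$. Continue with \textsc{DoubleGreedy} on $B_7$.
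\end{framed}

We use three probes, with the rules
\[
x_u=\ell_u,\qquad x_u=\tfrac12(m^0_u+m^1_u),\qquad x_u=\max\{y_u,\ell_u\}.
\]
The algorithm of Theorem~\ref{thm:main} runs \textsc{DoubleGreedy}, \textsc{Split} or one of these probes, chosen with fixed probabilities. To obtain the probabilities we analyze distributions over instances.

\begin{proposition}\label{prop:main}
Let $\epsilon$ be sufficiently small. Draw $f$ from a finitely supported distribution of non-negative submodular functions with maximum $1$. If \textsc{DoubleGreedy} and the three probes each have expected value at most $\frac12+\epsilon$, then \textsc{Split} has expected value at least $\frac{25}{49}-O(\theta)$. The implied constant is absolute.
\end{proposition}

We assume the hypothesis of the proposition until its proof is complete. Expectations include the choice of $f$, and all implied constants are absolute.

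\paragraph{Notation.} Write $A_L=A\cap L$ and $A_R=A\cap R$. Put $L_i=B_i\cap L$ and $R_i=B_i\cap R$. For $I\subseteq\{1,\dots,7\}$, the sets $B_I,L_I,R_I$ are the corresponding unions over $i\in I$.

Suppose $\alpha,\beta$ are random quantities that may depend on sets ranging over a stated domain. We write $\alpha\lesssim\beta$ if
\[
\E\max(\alpha-\beta)^+=O(\theta),
\]
where the maximum is over that domain. We write $\alpha\approx\beta$ if both $\alpha\lesssim\beta$ and $\beta\lesssim\alpha$. The maximum is inside the expectation, so such estimates apply to sets that depend arbitrarily on the arrival times. For vectors, $x_u\approx x'_u$ \emph{on} $D$ means $\E\sum_{u\in D}|x_u-x'_u|=O(\theta)$. We combine only a bounded number of these estimates.

\subsection{Marginals of Nearly Tight Instances}

A \emph{$(p,q)$-set} is a random set in which the membership of each item is determined by its own time and private coins, and has probability $p$ on $L$ and $q$ on $R$. Let $F(p,q)$ be the expected value of $f$ on such a set $H$. This is a polynomial with partial derivatives
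\[
F_p=\E\sum_{u\in L}\rho(u|H),\qquad F_q=\E\sum_{u\in R}\rho(u|H).
\]
Both are non-increasing in both variables. For the cut function of a bipartite graph with sides $L$ and $R$, the function $F$ would be $K(p,q)=p+q-2pq$.

\begin{lemma}\label{lem:shape}
For $0\le q\le p\le1$ we have $F(p,q)=K(p,q)+O(\theta^4)$. For $\frac17\le q\le p\le\frac67$ we have $F_p=1-2q+O(\theta^2)$ and $F_q=1-2p+O(\theta^2)$.
\end{lemma}

\begin{proof}
\emph{The trajectory of} \textsc{DoubleGreedy}. Let $(X_t,W_t)$ be its state at time $t$, and put
\[
\phi(t)=\tfrac12\E[f(X_t)+f(X_t\cup W_t)],\qquad \psi(t)=\E f(X_t\cup(W_t\cap L)).
\]
Let $d(t)$ be the expected sum of $|a_u-b_u|$ over the arrivals up to time $t$. These three functions are polynomials, since the number of arrivals is binomial and independent of the order. Lemma~\ref{lem:dg} gives $1\le\phi+\psi\le1+2\epsilon$ and $d(1)\le8\sqrt\epsilon$.

Each undecided item arrives at rate $1/(1-t)$. Evaluating $a_u,b_u,p_u$ in the state at time $t$, submodularity gives
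\begin{align*}
2(\psi-\phi)&\le\E\Big[\sum_{u\in W_t\cap L}a_u+\sum_{u\in W_t\cap R}b_u\Big]\\
&\le\E\sum_{u\in W_t}\big(p_ua_u+(1-p_u)b_u+|a_u-b_u|\big)=(1-t)(2\phi'+d').
\end{align*}
Since $\psi-\phi\ge1-2\phi$, it follows that
\[
\frac{d}{dt}\,\frac{\frac12-\phi(t)}{(1-t)^2}\le\frac{d'(t)}{2(1-t)^2}.
\]
Integrating, with $\phi(0)\ge0$ and $d'\ge0$, yields $\frac12-\phi(t)\le\frac12(1-t)^2+4\sqrt\epsilon$. For $s\in[0,\frac12]$ we therefore have
\[
\phi(2s)\ge K(s,s)-4\sqrt\epsilon,\qquad\psi(2s)\le K(1-s,s)+6\sqrt\epsilon .
\]

\emph{Passing to fair coins.} Couple each decision with an independent fair decision, so that the two differ with conditional probability $|p_u-\frac12|$. Let $X_t^\circ$ be the set accepted by the fair decisions up to time $t$. For any $V\subseteq W_t$, transform $X_t^\circ\cup V$ into $X_t\cup V$ by correcting the decisions in order of arrival. When $u$ is corrected, the current set lies between the sets $X$ and $X\cup W$ of the state in which $u$ arrived. So its value changes by at most $\mu_u$. Since $\mu_u|p_u-\frac12|\le\frac12|a_u-b_u|$, the expected total change is at most $4\sqrt\epsilon$.

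Let $\Delta=F-K$ and $\eta=16\sqrt\epsilon$. Taking $t=2s$ and $V=\emptyset$, $W_t$, $W_t\cap L$ gives
\begin{equation}\label{eq:diag}
\Delta(s,s)+\Delta(1-s,1-s)\ge-\eta,\qquad\Delta(1-s,s)\le\eta\qquad(0\le s\le\tfrac12).
\end{equation}

\emph{Filling in the triangle.} The function $\Delta$ is concave in each variable separately. It vanishes at $(1,0)$ and is non-negative at $(0,0)$ and $(1,1)$. Hence $\Delta(p,0)\ge0$ and $\Delta(1,q)\ge0$ for all $p,q$.

By \eqref{eq:diag}, $\Delta+\eta$ is non-negative at all four corners of $[\frac12,1]\times[0,\frac12]$, and thus on this whole square. A non-negative concave function on an interval is at most twice its value at the midpoint. So on the square, $\Delta+\eta\le4(\Delta(\frac34,\frac14)+\eta)\le8\eta$.

Extrapolating by concavity in $p$ gives $\Delta\le14\eta$ on $[0,\frac12]^2$. Extrapolating in $q$ gives the same bound on $[\frac12,1]^2$. Now \eqref{eq:diag} shows that $\Delta(q,q)\ge-15\eta$ for all $q$. Concavity between $(q,q)$ and $(1,q)$ extends this bound to all $p\ge q$. This proves the first assertion.

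\emph{Derivatives.} Put $h=\theta^2$. Monotonicity of the derivatives gives
\begin{gather*}
F(p+h,q)-F(p,q)\le hF_p(p,q)\le F(p,q-h)-F(p-h,q-h),\\
F(p+h,q+h)-F(p+h,q)\le hF_q(p,q)\le F(p,q)-F(p,q-h).
\end{gather*}
All these points lie in the triangle, so the first assertion implies the second.
\end{proof}

We record two consequences. Let $H\subseteq H'$ be a $(p,q)$-set and a $(p',q')$-set, with both pairs in the second range of the lemma. Marginals are monotone, so
\begin{equation}\label{eq:drift}
\begin{split}
\E\sum_{u\in L}|\rho(u|H)-\rho(u|H')|&=2(q'-q)+O(\theta^2),\\
\E\sum_{u\in R}|\rho(u|H)-\rho(u|H')|&=2(p'-p)+O(\theta^2).
\end{split}
\end{equation}
Also, the marginals of $u$ at such sets do not depend on the time or coins of $u$. Restricting a sum of functions of these marginals to a $(\lambda,\lambda)$-set therefore multiplies its expectation by $\lambda$. We call this \emph{thinning}. In particular, up to errors $O(\theta^2)$,
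\begin{equation}\label{eq:values}
\E w(L_i)=\E w(R_i)=\tfrac1{49},\qquad F(\tfrac37,\tfrac37)=F(\tfrac47,\tfrac47)=\tfrac{24}{49},\qquad F(\tfrac47,\tfrac37)=\tfrac{25}{49}.
\end{equation}
The errors in the three values of $F$ are in fact $O(\theta^4)$, so $\E\,\Phi(Z,B_7)=\frac12+O(\theta^4)$.

\begin{lemma}\label{lem:marg}
Put $\omega_3=1$ and $\omega_4=-1$.
\begin{enumerate}
\item[(a)] If $|I|\in\{3,4\}$, then $\rho(u|B_I)\approx\omega_{|I|}w_u$ on $\N$. In particular, $\ell_u\approx-w_u$ on $\N$.
\item[(b)] If $|J|\in\{3,4\}$ and $|J|\le|I|\le5$, then $\rho(u|L_I\cup R_J)\approx\omega_{|J|}w_u$ on $L$.
\item[(c)] If $|I|\in\{3,4\}$ and $2\le|J|\le|I|$, then $\rho(u|L_I\cup R_J)\approx\omega_{|I|}w_u$ on $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first probe starts \textsc{DoubleGreedy} from $(Z,B_7)$. By Lemma~\ref{lem:dg}, this run has $\E\sum_{u\in B_7}|a_u-b_u|=O(\theta^2)$. Let $M$ be the set of items with time in $(\frac67,\frac67+\theta]$. For $u\in M$,
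\[
\rho(u|Z\cup M)\le a_u\le\rho(u|Z),\qquad
\rho(u|Z\cup B_7)\le-b_u\le\rho(u|Z\cup(B_7\setminus M)).
\]
By \eqref{eq:drift} and thinning, the lengths of these intervals have expected sum $O(\theta^2)$ over $M$. Thinning once more,
\[
\theta\,\E\sum_{u\in\N}|\rho(u|Z)+\rho(u|Z\cup B_7)|=O(\theta^2).
\]
The blocks are exchangeable. Hence $\rho(u|B_I)\approx-\rho(u|B_{I'})$ on $\N$ whenever $I\subset I'$ have sizes $3$ and $4$. The inclusion graph on index sets of these sizes is connected, which proves (a).

For (b), fix $J$. By \eqref{eq:drift}, nested index sets $I$ of sizes between $|J|$ and $5$ give approximately equal marginals on $L$. The inclusion graph on these index sets is connected and contains $I=J$, where (a) applies. For (c), fix $I$ and vary $J$ in the same way.
\end{proof}

The next lemma says that the statistics used by the probes cannot favor $L$ over $R$. It will let us transfer information from one side to the other.

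\begin{lemma}\label{lem:probe}
For each of the three rules $x$, we have $\E x(L_6)\le\E x(R_6)+O(\theta)$.
\end{lemma}

\begin{proof}
Let $M\subseteq B_6$ be the marked set and $A\subseteq M$ its accepted part. Let $H$ be one of $Z$, $Z\cup B_7$ and $Z\cup L_7$. By \eqref{eq:sandwich},
\[
f(H\cup A)\ge f(H)+\sum_{u\in A}\rho(u|H)-\sum_{u\in M}\big(\rho(u|H)-\rho(u|H\cup M)\big).
\]
The last sum has expectation $O(\delta^2)$, by \eqref{eq:drift} and thinning.

By Lemma~\ref{lem:marg}, the vector $\rho(u|Z)+\rho(u|Z\cup B_7)+2\rho(u|Z\cup L_7)$ is approximately $w_u-\ell_u$ on $L$, and approximately $-(w_u-\ell_u)$ on $R$. Given the times and the seed, $u\in B_6$ belongs to $A$ with probability $\delta(x_u-\ell_u)/(w_u-\ell_u)\le\delta$. Hence
\[
4\,\E\,\Phi(Z\cup A,B_7)\ge2+\delta\,\E\big[(x-\ell)(L_6)-(x-\ell)(R_6)\big]-O(\theta^4+\delta\theta+\delta^2).
\]
By Lemma~\ref{lem:dg}, the left side is at most $2+4\epsilon$. Divide by $\delta$, and note that $\E\ell(L_6)$ and $\E\ell(R_6)$ both equal $-\frac1{49}+O(\theta)$.
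\end{proof}

\subsection{The Hidden Bipartite Structure}

For $A\subseteq L$ and $C\subseteq R$ define
\[
g(A,C)=f((L\setminus A)\cup C),\qquad e(A,C)=g(A,C)-g(A,\emptyset)-g(\emptyset,C)+g(\emptyset,\emptyset).
\]
The function $g$ is submodular in each argument. The function $e$ is non-negative and non-decreasing in each argument. For a cut function, $e(A,C)$ is twice the weight of the edges between $A$ and $C$. We show that $e$ behaves like such an edge count, uniformly over subsets of the blocks.

\begin{lemma}\label{lem:add}
Let $|I|+|J|\le7$. There are numbers $\kappa_v(A)$ for $v\in R_J$, determined by $f$, $A$ and $R_J$, such that $\kappa_v(\emptyset)=0$ and
\[
e(A,C)\approx\sum_{v\in C}\kappa_v(A)\qquad(A\subseteq L_I,\ C\subseteq R_J).
\]
The same holds with the two arguments exchanged. In particular, on this domain $e$ is additive in each argument up to $\approx$.
\end{lemma}

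\begin{proof}
Fix $f$ and the blocks. In an argument of $g$, let $0$, $1$ and $\frac12$ stand for the empty set, the whole set $L_I$ or $R_J$, and an average over a uniformly random subset of it. Put
\[
\beta(A)=g(A,\tfrac12)-\tfrac12g(A,0)-\tfrac12g(A,1),
\]
which is non-negative by submodularity. Apply Fact~\ref{fact:fmv} to $g(\cdot,\frac12)$, and submodularity to $g(\cdot,0)$ and $g(\cdot,1)$. For every $A\subseteq L_I$ this gives
\[
\beta(A)\le\beta(A)+\beta(L_I\setminus A)\le\Gamma:=4g(\tfrac12,\tfrac12)-g(0,\tfrac12)-g(1,\tfrac12)-\tfrac12\sum_{s,t\in\{0,1\}}g(s,t).
\]
For $s,t\in\{0,\frac12,1\}$ we have $\E g(s,t)=F(1-s|I|/7,\,t|J|/7)$. These points lie in the triangle of Lemma~\ref{lem:shape}. The expression defining $\Gamma$ vanishes on functions that are affine in each variable, as $K$ is. So $\E\Gamma=O(\theta^4)$.

Let $h(C)=g(A,C)-g(A,\emptyset)$. Add the items of $R_J$ in a fixed order of $\N$, and let $h_v(A)$ be the increment of $h$ at $v$. By submodularity $\sum_{v\in C}h_v(A)\le h(C)$, with equality for $C=R_J$. Applying this to both $C$ and $R_J\setminus C$, and then using Fact~\ref{fact:fmv}, we get
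\[
0\le h(C)-\sum_{v\in C}h_v(A)\le h(C)+h(R_J\setminus C)-h(R_J)\le4\beta(A)\le4\Gamma .
\]
Take $\kappa_v(A)=h_v(A)-h_v(\emptyset)$. The argument applies equally with the two arguments of $g$ exchanged.
\end{proof}

\begin{lemma}\label{lem:local}
Let $H=L_I\cup R_J$, $i\notin I$ and $j\notin J$. For $A\subseteq L_i$ and $C\subseteq R_j$:
\begin{enumerate}
\item[(a)] if $(|I|,|J|)=(3,2)$, then $\rho(C|H\cup A)\approx w(C)-e(A,C)$;
\item[(b)] if $(|I|,|J|)=(4,3)$, then $\rho(A|H\cup C)\approx w(A)-e(A,C)$.
\end{enumerate}
Moreover, for all $i,j$ and all $A\subseteq L_i$, $C\subseteq R_j$,
\begin{equation}\label{eq:degree}
e(A,R_j)\approx2w(A),\qquad e(L_i,C)\approx2w(C).
\end{equation}
\end{lemma}

\begin{proof}
Let $A'=L\setminus(L_I\cup A)$. Both $\rho(C|H)-\rho(C|H\cup A)$ and $\rho(A|H)-\rho(A|H\cup C)$ equal
\[
e(A'\cup A,R_J\cup C)-e(A'\cup A,R_J)-e(A',R_J\cup C)+e(A',R_J).
\]
The two arguments involve $7-|I|$ and $|J|+1$ blocks, seven in total. By Lemma~\ref{lem:add} the expression is approximately $e(A,C)$.

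In case (a), \eqref{eq:sandwich} places $\rho(C|H)$ between $\sum_{v\in C}\rho(v|H\cup R_j)$ and $\sum_{v\in C}\rho(v|H)$. So Lemma~\ref{lem:marg}(c) gives $\rho(C|H)\approx w(C)$, and in the same way $\rho(C|H\cup L_i)\approx-w(C)$. In case (b), Lemma~\ref{lem:marg}(b) gives $\rho(A|H)\approx w(A)$ and $\rho(A|H\cup R_j)\approx-w(A)$. All assertions follow, since suitable $I$ and $J$ exist for every $i$ and $j$.
\end{proof}

The next lemma rules out overfitting. If one block can be split cheaply against two given sets, then so can another, even when the two sets were chosen after seeing both blocks.

\begin{lemma}\label{lem:ext}
Let $|I|\le3$ and $j\ne k$. For $A^0,A^1\subseteq L_I$, let $c_j(A^0,A^1)$ be the minimum of $e(A^0,C^0)+e(A^1,C^1)$ over partitions $(C^0,C^1)$ of $R_j$. Then
\[
c_k(A^0,A^1)\lesssim c_j(A^0,A^1).
\]
The same holds with the roles of $L$ and $R$ exchanged.
\end{lemma}

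\begin{proof}
Apply Lemma~\ref{lem:add} with $J=\{j,k\}$. Put $\sigma_v=1$ on $R_k$ and $\sigma_v=-1$ on $R_j$. Then
\begin{equation}\label{eq:rad}
c_k(A^0,A^1)-c_j(A^0,A^1)\approx\sum_{v\in R_J}\sigma_v\min\{\kappa_v(A^0),\kappa_v(A^1)\}.
\end{equation}
Condition on $f$, $L_I$ and $R_J$. This fixes $\kappa$ and leaves the signs independent and uniform. Let
\[
\Lambda=\E_\sigma\max_{A\subseteq L_I}\sum_v\sigma_v\kappa_v(A).
\]
Write $\min\{s,t\}=\frac12(s+t)-\frac12|s-t|$, and apply Fact~\ref{fact:con} with $\zeta(z)=-|z|$. The expected maximum of the right side of \eqref{eq:rad} is then at most
\[
\Lambda+\tfrac12\,\E_\sigma\max_{A^0,A^1}\sum_v\sigma_v\big(\kappa_v(A^0)-\kappa_v(A^1)\big)=2\Lambda .
\]
That maximum is non-negative, as $A^0=A^1=\emptyset$ shows. It remains to prove $\E\Lambda=O(\theta)$. By additivity and \eqref{eq:degree}, uniformly over $A\subseteq L_I$,
\[
\sum_v\sigma_v\kappa_v(A)\approx e(A,R_k)-e(A,R_j)\approx2w(A)-2w(A)=0 .
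\]
Lemma~\ref{lem:add} and \eqref{eq:degree} hold for both arguments of $e$, so the exchanged statement has the same proof.
\end{proof}

\subsection{From the Seed to the Labels}

For disjoint sets $G^0,G^1$ define
\[
\cost(G^0,G^1)=e(G^0_L,G^0_R)+e(G^1_L,G^1_R).
\]
This measures the hidden edges that the pair fails to cut.

\begin{lemma}\label{lem:seed}
$\cost(S^0,S^1)\approx0$.
\end{lemma}

\begin{proof}
Add $S^0_L$ and then $S^0_R$ to $Z'$. By submodularity and Lemmas~\ref{lem:marg}(a) and \ref{lem:local}(a),
\begin{align*}
f(Z'\cup S^0)-f(Z')&\le\sum_{u\in S^0_L}\rho(u|Z')+\rho\big(S^0_R\,\big|\,(Z'\setminus R_4)\cup S^0_L\big)\\
&\approx w(S^0)-e(S^0_L,S^0_R).
\end{align*}
Next add $S^1_L$ and then $S^1_R$. With $H=Z'\cup L_6$, the first of these additions gains at least
\begin{align*}
\rho(S^1_L|H\cup S^0)&=\rho(L_5|H\cup S^0_R)-\rho(S^0_L|H\cup S^0_R)\\
&\approx w(S^1_L)-e(S^1_L,S^0_R)\approx-w(S^1_L)+e(S^1_L,S^1_R).
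\end{align*}
Here we used Lemma~\ref{lem:local}(b), additivity and \eqref{eq:degree}. The second addition gains at least $\sum_{v\in S^1_R}\rho(v|Z'\cup B_5)\approx-w(S^1_R)$. Combining the three estimates,
\[
\cost(S^0,S^1)\lesssim f(Z')+f(Z'\cup B_5)+w(B_5)-2f(Z'\cup S^0).
\]
Since $L_5$ is a candidate for the seed,
\begin{equation}\label{eq:seed}
\E f(Z'\cup S^0)\ge\tfrac{25}{49}-O(\theta).
\end{equation}
By \eqref{eq:values}, the expected cost is at most $\frac{24+24+2-50}{49}+O(\theta)=O(\theta)$.
\end{proof}

\begin{lemma}\label{lem:label}
$\cost(T^0,T^1)\approx0$.
\end{lemma}

\begin{proof}
We first construct ideal labels, and then show that the algorithm nearly recovers them.

\emph{Ideal labels.} Let $(G^0,G^1)$ be a partition of $B_5\cup B_6\cup R_1$ of minimum cost subject to $S^i\subseteq G^i$. Break ties by a fixed order on the subsets of $\N$. Write $\gamma(u)=i$ for $u\in G^i$.

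Apply Lemma~\ref{lem:ext} with $A^i=S^i_L$, $j=5$ and $k=1,6$. By Lemma~\ref{lem:seed} and additivity, $(S^0_R,S^1_R)$ extends to a partition $(C^0,C^1)$ of $R_{\{1,5,6\}}$ with $\sum_ie(S^i_L,C^i)\approx0$. Now apply the exchanged form of Lemma~\ref{lem:ext} to $C^0,C^1$, with $j=5$ and $k=6$. It gives a partition $(D^0,D^1)$ of $L_6$ with $\sum_ie(D^i,C^i)\approx0$. The sets $S^i_L\cup D^i\cup C^i$ form an admissible partition. By additivity,
\begin{equation}\label{eq:G}
\cost(G^0,G^1)\approx0 .
\end{equation}

\emph{Items of $L$.} Put $\xi_u=w_u-m_u^{\gamma(u)}\ge0$ for $u\in L_6$. For $A=G^i\cap L_6$, Lemma~\ref{lem:local}(b) and \eqref{eq:G} give
\[
m^i(A)\ge\rho(A|Z\cup L_5\cup S^i_R)\approx w(A)-e(A,S^i_R)\approx w(A).
\]
Hence $\E\xi(L_6)=O(\theta)$.

\emph{Items of $R$.} Put $\xi_v=m_v^{1-\gamma(v)}-\ell_v\ge0$ for $v\in R_1\cup R_6$. Let $C=G^i\cap R_1$, which is a subset of $Z$. By \eqref{eq:sandwich}, Lemma~\ref{lem:local}(a), additivity, \eqref{eq:degree} and \eqref{eq:G},
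\begin{align*}
m^{1-i}(C)&\le\rho\big(C\,\big|\,(Z\setminus R_1)\cup S_L^{1-i}\big)\approx w(C)-e(S_L^{1-i},C)\\
&\approx-w(C)+e(S^i_L,C)\approx\ell(C).
\end{align*}
Hence $\E\xi(R_1)=O(\theta)$.

Move one item $v\in R$ between $B_1$ and $B_6$, keeping all other times fixed. The seed is unchanged, because it was chosen using $Z'$ rather than $Z$. The set $B_5\cup B_6\cup R_1$ is unchanged, and so are $(G^0,G^1)$ and the marginals defining $\xi_v$. The two blocks are equally likely for $v$, so $\E\xi(R_6)=\E\xi(R_1)=O(\theta)$.

\emph{Wrong labels.} Let $U$ be the set of $u\in B_6$ whose label is not $\gamma(u)$. For $u\in U$ we have $m_u^{1-\gamma(u)}\ge m_u^{\gamma(u)}$. Together with $\ell_u\le m_u^i\le w_u$, this gives
\begin{align*}
m^0_u+m^1_u&\ge w_u+\ell_u+(w_u-\ell_u)\mathbf 1[u\in U]-2\xi_u&&(u\in L_6),\\
m^0_u+m^1_u&\le w_u+\ell_u-(w_u-\ell_u)\mathbf 1[u\in U]+2\xi_u&&(u\in R_6).
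\end{align*}
Sum each inequality, subtract, and use $w_u+\ell_u\approx0$. Lemma~\ref{lem:probe} for the second probe then shows that $\E(w-\ell)(U)=O(\theta)$. Since $w_u-\ell_u\ge0$ and $w_u-\ell_u\approx2w_u$, we get $w(U)\approx0$. Finally, additivity, monotonicity of $e$, \eqref{eq:G} and \eqref{eq:degree} give
\[
e(T^i_L,T^i_R)\lesssim e(G^i_L,G^i_R)+e(U_L,R_6)+e(L_6,U_R)\approx2w(U)\approx0.\qedhere
\]
\end{proof}

\subsection{Completing the Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Add the items of $T^i_L$, in order of arrival, to $Z\cup L_5\cup T^i_R$. The increment at $u$ is at most $y_u$. By Lemmas~\ref{lem:local}(b) and \ref{lem:label},
\[
y(T^i_L)\ge\rho(T^i_L|Z\cup L_5\cup T^i_R)\approx w(T^i_L)-e(T^i_L,T^i_R)\approx w(T^i_L).
\]
So $\E y(L_6)\ge\frac1{49}-O(\theta)$.

On $B_6$ we have $y_u\ge\rho(u|Z\cup B_6)\approx\ell_u$, and therefore $\max\{y_u,\ell_u\}\approx y_u$. Lemma~\ref{lem:probe} for the third probe now gives $\E y(R_6)\ge\frac1{49}-O(\theta)$ as well. The numbers $y_u$ telescope along each $T^i$. The expected value of \textsc{Split} is thus
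\[
\tfrac12\E\big[f(Z\cup T^0)+f(Z\cup T^1)\big]=\E f(Z)+\tfrac12\E y(B_6)\ge\tfrac{24}{49}+\tfrac1{49}-O(\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon$ so small that the bound of Proposition~\ref{prop:main} exceeds $\frac12+\epsilon$. The five algorithms are invariant under scaling $f$, and the case $f=0$ is trivial. Associate with each instance of maximum $1$, of any size, the vector in $[0,1]^5$ of their expected values.

By the proposition, the convex hull of these vectors is disjoint from the open convex set $(-\infty,\frac12+\epsilon)^5$. A separating hyperplane gives a probability vector $\lambda$ with $\lambda\cdot z\ge\frac12+\epsilon$ for every such vector $z$. Run one of the five algorithms, chosen according to $\lambda$, and take $c=\epsilon$.
\end{proof}

\section{Polynomial Time for Max-Di-Cut}

The preceding analysis uses only two properties of the seed. The first is \eqref{eq:seed}. The second is that, given $f$, the seed depends only on $Z'$, on $B_5$ with its order, and possibly on independent coins. For cut functions both can be achieved efficiently.

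We use the guarantee of Goemans and Williamson \cite{GW} for nearly bipartite graphs. Suppose an undirected graph of total weight $\Omega$ has a cut that leaves weight $\nu$ uncut. For every fixed $\theta>0$, their polynomial time algorithm finds a cut whose expected uncut weight is $O(\sqrt{\Omega\nu}+\theta\Omega)$.

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let $f$ be the cut function of a loopless digraph, scaled to have maximum $1$. Form an undirected graph on $B_5$ in which the edge $uv$ has the total weight of the arcs between $u$ and $v$. This weight is $\rho(u|\emptyset)-\rho(u|\{v\})$, so it is available to the algorithm. Let $(S^0,S^1)$ be the Goemans--Williamson cut of this graph. The second property of the seed is immediate. We verify \eqref{eq:seed} using Lemmas~\ref{lem:shape} and \ref{lem:marg}, which do not involve the seed.

A uniformly random directed cut contains a quarter of the total weight in expectation, so $\Omega\le4$. The weight $\nu$ left uncut by $(L_5,R_5)$ satisfies
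\[
2\nu=\sum_{u\in L_5}\big(\rho(u|Z')-\rho(u|Z'\cup L_5)\big)+\sum_{u\in R_5}\big(\rho(u|Z'\cup L_5)-\rho(u|Z'\cup B_5)\big).
\]
By \eqref{eq:drift}, $\E\nu=O(\theta^2)$. Let $\cut$ denote the cut function of the undirected graph. Jensen's inequality gives $\E\cut(S^0)\ge\E\cut(L_5)-O(\theta)$.

The value $f(S)$ is the total out-weight of the vertices of $S$, less the weight of the arcs inside $S$. It follows that, for $S\subseteq B_5$,
\[
f(Z'\cup S)=f(Z')+\tfrac12\sum_{u\in S}\big(\rho(u|Z')+\rho(u|Z'\cup B_5)\big)+\tfrac12\cut(S).
\]
The sum is $\approx0$ by Lemma~\ref{lem:marg}(a). So $\E f(Z'\cup S^0)\ge\E f(Z'\cup L_5)-O(\theta)$, which is \eqref{eq:seed}.

Proposition~\ref{prop:main} therefore holds with this seed for distributions of directed cut functions. The separation argument gives a mixture of five polynomial time algorithms with ratio bounded above $\frac12$ by a constant. Its weights can be made rational at an arbitrarily small loss. Max-Cut is the case in which every edge is replaced by two opposite arcs.
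\end{proof}

For directed cut functions, Q-Type 3 queries can be answered in the input model of Bar-Noy and Lampis, as shown in \cite{HB}. In that model a vertex reveals its total in-weight and out-weight and its arcs to and from earlier vertices. Theorem~\ref{thm:cut} thus also holds in that model under random arrivals.

\section{Discussion of the Randomized Model and Open Problems}

With all-subsets queries, the best ratio in adversarial order is exactly $\frac12$, by Theorem~\ref{thm:adv} and \cite{BFNS}. In random order it is below $\frac12$ with access to $f$ alone \cite{ABHKM}, and above $\frac12$ with access to both $f$ and $\bar f$. With polynomially many queries it is again $\frac12$ \cite{FMV}. So Theorem~\ref{thm:main} needs all three of its resources: the random order, the complementary oracle and the unrestricted number of queries.

The main open problem is to determine the optimal ratio in random order. Our analysis loses an eighth power in passing from the slack of \textsc{DoubleGreedy} to the value of \textsc{Split}, and it says little about the true constant. A direct analysis for Max-Cut should give a much larger gain.

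One case of the question of Huang and Borodin also remains open here. Can a randomized \emph{adaptive} priority algorithm with Q-Type 3 queries beat $\frac12$ when the adversary breaks all ties? The construction for Theorem~\ref{thm:adv} makes the items indistinguishable only at the start, while Theorem~\ref{thm:main} samples uniformly even among indistinguishable items.

\end{document}
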